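# The Gilbert–Bernstein Second-Order Conditions: A Short Proof by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order and second-order necessary conditions of Gilbert and Bernstein are given a short, self-contained proof. The setting is theirs: a fixed time interval, finitely many endpoint equalities and inequalities, and a convex set of bounded control variations. The data are $C^1$ or $C^2$ in state and control, and the dynamics are measurable in time and integrably bounded together with these derivatives. Normality is not assumed. The multiplier is a limit of normalized residuals of least-squares problems on a polytope, and one argument gives both orders.

**Key Words.** Optimal control, second-order necessary conditions, critical directions, abnormal extremals, penalty methods.

## 1. Introduction

The second-order conditions of Hestenes (Ref. 1) and Warga (Ref. 2) require normality. Gilbert and Bernstein (Ref. 3, Theorem 3.1) removed this requirement by letting the multiplier depend on the critical direction. Their proof imports two results: an abstract multiplier rule of Bernstein (Ref. 4), and a second-order extension, not proved there, of a theorem on the dependence of solutions of differential equations on parameters.

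The usual route to such conditions has two parts. First, a solvability theorem for the nonlinear constraints (an implicit function, Lyusternik, or fixed-point theorem) shows that certain convex approximations cannot meet. Then, separation or duality supplies the multiplier. For this scheme in mathematical programming, see Refs. 5 and 6 and Theorem 3.50 of Ref. 7. Deng (Ref. 8) extends the results of Ref. 3 by a separation argument. Ioffe (Ref. 9) treats strong minima and state constraints differently, using metric regularity and Ekeland's principle to reduce the problem to unconstrained nonsmooth problems.

The purpose of this paper is to prove the theorem of Ref. 3, under its original hypotheses, with neither part of the usual scheme. Along a critical direction $d$, consider the variations $\varepsilon d+\varepsilon^2h$, with $h$ in a polytope. Subtract the first-order term from the cost and constraints, divide by $\varepsilon^2$, and ask for a slight decrease in cost. By optimality, this demand cannot be met, so its least-squares residual is nonzero. The normalized residuals have a limit point, which is the multiplier. There is no distinction between normal and abnormal cases, and the nonlinear endpoint constraints are never solved. Apart from the basic existence theory for differential equations, the only tools are finite-dimensional compactness, Gronwall's inequality, Taylor's formula, and dominated convergence.

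The ingredients have known sources. Obtaining multipliers from the residuals of a quadratic penalty goes back to Beltrami (Ref. 10) and McShane (Ref. 11), whose first-order arguments are the closest to ours. Arutyunov (Ref. 12) obtains second-order conditions without normality from the second-order conditions of penalized problems. Shifting the cost so that the residual cannot vanish is a device used by Clarke (Ref. 13). Parabolic variations are central to Ref. 6. The passage from finitely many variations to all of them by compactness is due to Dubovitskii and Milyutin; see Ref. 14. What appears to be new is the use of the penalty after rescaling about the critical direction. The *first-order* condition of the penalized problem then contains the whole second-order result.

Sections 2 and 3 state the problem and the theorem. Section 4 contains the least-squares argument, and Section 5 applies it to the control system. The normality criteria and the relaxed-control results of Ref. 3 are not considered.

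## 2. Statement of the Problem

Let $T=[t_1,t_2]$, let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be open, and let $\mathcal U$ be any set of measurable functions from $T$ to $U$. The data are

$$f:T\times X\times U\to\mathbb R^n,\qquad \phi_0,\dots,\phi_j:X\times X\to\mathbb R,\qquad \psi:X\times X\to\mathbb R^k,$$

where $j=0$ and $k=0$ are allowed. For a function $y$ on $T$, write $By=(y(t_1),y(t_2))$.

**Optimal Control Problem (OCP).** Over absolutely continuous $x:T\to X$ and $u\in\mathcal U$, minimize

$$\phi_0(Bx), \tag{1}$$

subject to

$$\phi_i(Bx)\le0,\quad 1\le i\le j,\qquad \psi(Bx)=0, \tag{2}$$

$$\dot x(t)=f(t,x(t),u(t)),\quad\text{a.a. }t\in T. \tag{3}$$

Primes denote derivatives with respect to $w=(x,u)$ for functions such as $f$, and with respect to $(x_1,x_2)$ for endpoint functions. A second derivative evaluated at the pair $(v,v)$ is written $f''(v)^2$. Vectors carry the Euclidean norm, and linear and bilinear maps carry the induced norms.

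**Assumption 2.1.** The functions $\phi_i$, $\psi$, and $f(t,\cdot)$, $t\in T$, are $C^1$. Both $f$ and $f'$ are measurable in $t$, and $|f|+|f'|\le\zeta(t)$ on $T\times X\times U$ for some integrable $\zeta$.

**Assumption 2.2.** The functions $\phi_i$, $\psi$, and $f(t,\cdot)$, $t\in T$, are $C^2$. The derivative $f''$ is measurable in $t$, and $|f''|\le\zeta(t)$ on $T\times X\times U$ for some integrable $\zeta$.

## 3. Necessary Conditions

Let $\bar w=(\bar x,\bar u)$ solve OCP. A bar over a function indicates evaluation at $\bar w(t)$ or at $B\bar x$. Put

$$I_{A0}=\{0\}\cup\{i\ge1:\bar\phi_i=0\}.$$

Fix any convex set $\tilde{\mathcal U}$ of measurable, essentially bounded functions $T\to\mathbb R^m$ such that

$$0\in\tilde{\mathcal U}\subset\mathcal U-\bar u.$$

The set $\mathcal D$ of critical directions consists of the pairs $(\eta,\omega)$, with $\eta$ absolutely continuous and $\omega\in\tilde{\mathcal U}$, for which

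$$\dot\eta=\bar f_x\eta+\bar f_u\omega,\quad\text{a.e. on }T, \tag{4}$$

$$\bar\phi_i'\,B\eta\le0,\quad i\in I_{A0},\qquad \bar\psi'\,B\eta=0. \tag{5}$$

For $l=(l_0,\dots,l_j,l_\psi)\in\mathbb R^{1+j+k}$ and $p\in\mathbb R^n$, define

$$\mathcal L(x_1,x_2,l)=\sum_{i=0}^jl_i\phi_i(x_1,x_2)+l_\psi^\top\psi(x_1,x_2),\qquad \mathcal H(t,x,u,p)=p^\top f(t,x,u).$$

**Theorem 3.1** (Gilbert and Bernstein). Let $(\bar x,\bar u)$ solve OCP.

(i) Under Assumption 2.1, there are $l$ and an absolutely continuous $p:T\to\mathbb R^n$ such that

$$l\ne0,\qquad l_i\ge0\ \ (i\in I_{A0}),\qquad l_i=0\ \ (i\in\{0,\dots,j\}\setminus I_{A0}), \tag{6}$$

$$\dot p=-\bar f_x^\top p\ \text{ a.e.},\qquad p(t_2)=\bar{\mathcal L}_{x_2}(l)^\top, \tag{7}$$

$$p(t_1)=-\bar{\mathcal L}_{x_1}(l)^\top, \tag{8}$$

$$J_1(\omega,l):=\int_T\bar{\mathcal H}_u(t,p(t))\,\omega(t)\,dt\ge0,\quad\text{for all }\omega\in\tilde{\mathcal U}. \tag{9}$$

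(ii) Under Assumptions 2.1 and 2.2, for each $v=(\eta,\omega)\in\mathcal D$, there are $l$ and $p$ satisfying (6)–(9) and

$$J_2(\eta,\omega,l):=\bar{\mathcal L}''(l)(B\eta)^2+\int_T\bar{\mathcal H}''(t,p(t))(v(t))^2\,dt\ge0. \tag{10}$$

Writing the two Hessians in blocks turns $J_2$ into Eq. (24) of Ref. 3.

**Remark 3.1.** Let $\operatorname{cone}S=\{\alpha s:\alpha>0,\ s\in S\}$. The proof allows $\operatorname{cone}\tilde{\mathcal U}$ in place of $\tilde{\mathcal U}$ in (9) and in the definition of $\mathcal D$. It uses optimality only among pairs that are close to $(\bar x,\bar u)$ in the $L_\infty$ norm.

**Remark 3.2.** A closing comment in Section 3 of Ref. 3 weakens the hypotheses on the endpoint functions. It suffices that $\psi$ and $\phi_i$, $i\in I_{A0}$, be differentiable at $B\bar x$ [twice differentiable there for (ii)], that $\psi$ be continuous near $B\bar x$, and that the remaining $\phi_i$ be continuous at $B\bar x$. This extension is proved at the end of Section 5. Unlike the proof of Theorem 3.1, that proof uses a consequence of Brouwer's theorem.

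## 4. Multiplier Rule for an Abstract Problem

Let $\mathcal E$ be a real vector space with a seminorm, and let $M\subset\mathcal E$ be convex, with $0\in M$. Let

$$F=(F_0,\dots,F_{j+k}):M\to\mathbb R^{1+j+k},\qquad F(0)=0.$$

**Abstract Optimization Problem (AOP).** Minimize $F_0(z)$ over $z\in M$, subject to $F_i(z)\le0$ for $1\le i\le j$ and $F_i(z)=0$ for $i>j$.

**Assumption 4.1.** There are linear maps $A(z,\hat z):\mathcal E\to\mathbb R^{1+j+k}$ such that $A(z,\hat z)h$ is continuous in $(z,\hat z,h)\in M\times M\times\mathcal E$ and

$$F(\hat z)-F(z)=A(z,\hat z)(\hat z-z),\qquad z,\hat z\in M. \tag{11}$$

This is a form of continuous differentiability that does not require $M$ to have an interior. It implies that $F$ is continuous and that $s\mapsto F(z+s(\hat z-z))$ has right derivative $A(z,z)(\hat z-z)$ at $s=0$. Put $\Gamma=A(0,0)$.

For $y\in\mathbb R^{1+j+k}$, let $y^+$ be obtained by replacing $y_i$ with $\max(y_i,0)$ for $0\le i\le j$ and keeping the other components. The set $K=\{y:y^+=0\}$ is a convex cone. Moreover, $y^\top y^+=|y^+|^2$, and $y\mapsto|y^+|^2$ is $C^1$, with gradient $2y^+$. Let

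$$\Lambda=\{l\in\mathbb R^{1+j+k}:|l|=1,\ l_0,\dots,l_j\ge0\}.$$

**Theorem 4.1.** Let $0$ solve AOP, and let Assumption 4.1 hold. Suppose that $d\in\operatorname{cone}M$ and $b\in\mathbb R^{1+j+k}$ satisfy

$$\Gamma d\in K,\qquad F(\varepsilon d)=\varepsilon\Gamma d+\varepsilon^2b+o(\varepsilon^2),\quad\varepsilon\downarrow0. \tag{12}$$

Then, there is $l\in\Lambda$ such that

$$l^\top b\ge0,\qquad l^\top\Gamma h\ge0\quad\text{for all }h\in\operatorname{cone}M. \tag{13}$$

**Proof.** It suffices to find $l\in\Lambda$ with

$$l^\top(b+\Gamma h)\ge0 \tag{14}$$

for all $h\in\operatorname{cone}M$. Indeed, taking $h=0$, and then replacing $h$ by $\alpha h$ with $\alpha\to\infty$, gives (13). For each $h$, (14) defines a closed subset of the compact set $\Lambda$. By the finite intersection property, we need only satisfy (14) on the convex hull $P$ of finitely many points of $\operatorname{cone}M$. This set $P$ is compact.

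For small $\varepsilon>0$, $M$ contains $2\varepsilon d$ and $2\varepsilon^2P$, and hence $\varepsilon d+\varepsilon^2P$. With $e_0=(1,0,\dots,0)$, define

$$G_\varepsilon(h)=\varepsilon^{-2}\big[F(\varepsilon d+\varepsilon^2h)-\varepsilon\Gamma d\big]+\varepsilon e_0,\qquad h\in P. \tag{15}$$

The vector $G_\varepsilon(h)^+$ is never zero. Otherwise,

$$F(\varepsilon d+\varepsilon^2h)+\varepsilon^3e_0=\varepsilon^2G_\varepsilon(h)+\varepsilon\Gamma d\in K,$$

and $\varepsilon d+\varepsilon^2h$ would be feasible with negative cost.

Let $h_\varepsilon$ minimize $|G_\varepsilon(h)^+|^2$ on $P$, and put

$$z_\varepsilon=\varepsilon d+\varepsilon^2h_\varepsilon,\qquad l_\varepsilon=G_\varepsilon(h_\varepsilon)^+/|G_\varepsilon(h_\varepsilon)^+|\in\Lambda.$$

Then,

$$l_\varepsilon^\top G_\varepsilon(h_\varepsilon)>0,\qquad l_\varepsilon^\top A(z_\varepsilon,z_\varepsilon)(h-h_\varepsilon)\ge0,\quad h\in P. \tag{16}$$

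The first inequality follows from $y^\top y^+=|y^+|^2$. The second holds because the minimized function has a nonnegative derivative at $h_\varepsilon$ in the direction of $h$.

Choose a sequence $\varepsilon\downarrow0$ along which $l_\varepsilon\to l\in\Lambda$ and $h_\varepsilon\to h_*\in P$. Then, $z_\varepsilon\to0$ and, by (11) and (12),

$$G_\varepsilon(h_\varepsilon)=\varepsilon^{-2}\big[F(\varepsilon d)-\varepsilon\Gamma d\big]+A(\varepsilon d,z_\varepsilon)h_\varepsilon+\varepsilon e_0\to b+\Gamma h_*.$$

In the limit, (16) becomes

$$l^\top(b+\Gamma h_*)\ge0,\qquad l^\top\Gamma(h-h_*)\ge0,\quad h\in P.$$

The sum of these two inequalities is (14). $\square$

The choice $d=0$, $b=0$ always satisfies (12) and gives the first-order multiplier rule.

## 5. Proofs for Section 3

We use one fact about linear equations. If $a$ and $g$ are integrable, Gronwall's inequality shows that the solution of $\dot y=ay+g$, $y(t_1)=\xi$, satisfies

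$$\max_T|y|\le(|\xi|+\|g\|_1)\exp\|a\|_1. \tag{17}$$

Applied to the difference of two solutions, (17) shows that $y$ depends continuously, in the uniform norm, on $(\xi,a,g)\in\mathbb R^n\times L_1\times L_1$.

### Proof of Theorem 3.1

**Step 1. Reduction to AOP.** Let $\mathcal E$ be the space of pairs $z=(\xi,\omega)$, with $\xi\in\mathbb R^n$ and $\omega:T\to\mathbb R^m$ measurable and essentially bounded. Put $\|z\|=|\xi|+\operatorname{ess\,sup}|\omega|$. Choose $\rho>0$ so that, for all $t$, the closed ball $N(t)$ with center $\bar x(t)$ and radius $\rho$ lies in $X$. Let

$$C=(1+\|\zeta\|_1)\exp\|\zeta\|_1,\qquad 0<\delta<\rho/C,\qquad M=\{z\in\mathbb R^n\times\tilde{\mathcal U}:\|z\|<\delta\}.$$

Then, $M$ is convex, $0\in M$, and $\operatorname{cone}M=\mathbb R^n\times\operatorname{cone}\tilde{\mathcal U}$.

For $z=(\xi,\omega)\in M$, Carathéodory's theorem (Ref. 15, Chapter 2) gives a solution $x_z$ of (3) with control $\bar u+\omega$ and initial value $\bar x(t_1)+\xi$. It can be continued as long as it stays in $N(t)$. Write $w_z=(x_z,\bar u+\omega)$.

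Consider an interval $[t_1,\tau]$ on which $x_z$ and $x_{\hat z}$ both stay in $N(t)$. The segment from $w_z(t)$ to $w_{\hat z}(t)$ lies in $X\times U$, because $N(t)$ and $\tilde{\mathcal U}$ are convex. We may therefore set

$$(a(t),c(t))=\int_0^1(f_x,f_u)\big(t,(1-s)w_z(t)+sw_{\hat z}(t)\big)\,ds,$$

and $|a|,|c|\le\zeta$. For any $h=(\xi_h,\omega_h)\in\mathcal E$, let $y(z,\hat z,h)$ be the solution of

$$\dot y=ay+c\,\omega_h,\qquad y(t_1)=\xi_h.$$

It is linear in $h$. Subtracting the equations for $x_z$ and $x_{\hat z}$, and then using (17), gives

$$x_{\hat z}-x_z=y(z,\hat z,\hat z-z),\qquad |x_{\hat z}(t)-x_z(t)|\le C\|\hat z-z\|. \tag{18}$$

Comparison with $x_0=\bar x$ shows that $|x_z(t)-\bar x(t)|\le C\delta<\rho$. Thus, $x_z$ never reaches the boundary of $N(t)$ and exists on all of $T$. By (18), it is unique and depends continuously on $z$. Dominated convergence now shows that $a$ and $c\,\omega_h$ depend continuously in $L_1$ on $(z,\hat z,h)$. Hence, $y(z,\hat z,h)$ is continuous in $(z,\hat z,h)$ in the uniform norm.

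Decrease $\delta$ so that every $x_z$ satisfies the inactive inequalities in (2). We discard these inequalities and assign them zero multipliers. We also subtract a constant from $\phi_0$ so that $\bar\phi_0=0$. After renumbering, $\Phi=(\phi_0,\dots,\phi_j,\psi)$ vanishes at $B\bar x$. Define

$$F(z)=\Phi(Bx_z),\qquad A(z,\hat z)h=\Big[\int_0^1\Phi'\big((1-s)Bx_z+sBx_{\hat z}\big)\,ds\Big]By(z,\hat z,h).$$

The segment in this integral lies in $N(t_1)\times N(t_2)$. By (18) and the continuity just proved, Assumption 4.1 holds. Since $\bar u+\tilde{\mathcal U}\subset\mathcal U$, the point $0$ solves AOP. Finally,

$$\Gamma h=\bar\Phi'\,By(0,0,h), \tag{19}$$

where $y(0,0,h)$ solves (4) with control variation $\omega_h$ and initial value $\xi_h$.

**Step 2. Choice of $d$ and $b$.** For (i), take $d=0$ and $b=0$.

For (ii), let $v=(\eta,\omega)\in\mathcal D$, and take $d=(\eta(t_1),\omega)\in\operatorname{cone}M$. Then, $\eta=y(0,0,d)$, and (5) says that $\Gamma d\in K$. By Step 1,

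$$\eta_\varepsilon:=(x_{\varepsilon d}-\bar x)/\varepsilon=y(0,\varepsilon d,d)\to\eta\quad\text{uniformly}.$$

Put $v_\varepsilon=(\eta_\varepsilon,\omega)$, so that $w_{\varepsilon d}=\bar w+\varepsilon v_\varepsilon$. Taylor's formula in (3) gives

$$\dot\eta_\varepsilon=\bar f_x\eta_\varepsilon+\bar f_u\omega+\varepsilon g_\varepsilon,\qquad g_\varepsilon=\int_0^1(1-s)f''(t,\bar w+s\varepsilon v_\varepsilon)(v_\varepsilon)^2\,ds.$$

Therefore, $\theta_\varepsilon=(\eta_\varepsilon-\eta)/\varepsilon$ satisfies $\dot\theta_\varepsilon=\bar f_x\theta_\varepsilon+g_\varepsilon$ and $\theta_\varepsilon(t_1)=0$. By dominated convergence, $g_\varepsilon\to\frac12\bar f''(v)^2$ in $L_1$. Hence, $\theta_\varepsilon$ converges uniformly to the solution $\theta$ of

$$\dot\theta=\bar f_x\theta+\tfrac12\bar f''(v)^2,\qquad\theta(t_1)=0.$$

In other words,

$$x_{\varepsilon d}=\bar x+\varepsilon\eta+\varepsilon^2\theta+o(\varepsilon^2)\quad\text{uniformly on }T. \tag{20}$$

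Expanding $\Phi$ at $B\bar x$ proves (12), with

$$b=\bar\Phi'\,B\theta+\tfrac12\bar\Phi''(B\eta)^2. \tag{21}$$

**Step 3. The adjoint variable.** In either case, Theorem 4.1 supplies $l\in\Lambda$ satisfying (13). This gives (6). Define $p$ by (7). If $\dot y=\bar f_xy+g$, then $\frac{d}{dt}(p^\top y)=p^\top g$, and so

$$l^\top\bar\Phi'\,By=\big(\bar{\mathcal L}_{x_1}(l)+p(t_1)^\top\big)y(t_1)+\int_Tp^\top g\,dt. \tag{22}$$

Take $y=y(0,0,h)$ in (22). By (13) and (19),

$$\big(\bar{\mathcal L}_{x_1}(l)+p(t_1)^\top\big)\xi_h+J_1(\omega_h,l)\ge0,\qquad \xi_h\in\mathbb R^n,\quad\omega_h\in\operatorname{cone}\tilde{\mathcal U}.$$

Setting $\omega_h=0$ gives (8), and setting $\xi_h=0$ gives (9). This proves (i).

For (ii), also take $y=\theta$ in (22). By (21) and (13),

$$J_2(\eta,\omega,l)=2\,l^\top b\ge0,$$

which is (10). $\square$

### Proof of Remark 3.2

The statements about trajectories in Steps 1 and 2 do not involve the endpoint functions. Define $F$ as before, and define $\Gamma$ and $b$ by (19) and (21). For (i), take $d$, $b$, $\eta$, and $\theta$ to be zero. Step 3 is unchanged, so we need only recover (14) on each polytope $P$.

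By (18) and (20), uniformly for $h\in P$,

$$x_{\varepsilon d+\varepsilon^2h}=\bar x+\varepsilon\eta+\varepsilon^2\big(\theta+y(0,0,h)\big)+o(\varepsilon^2).$$

Taylor's formula at the single point $B\bar x$ then gives

$$\gamma_\varepsilon:=\sup_{h\in P}|G_\varepsilon(h)-b-\Gamma h|\to0.$$

For $0\le i\le j$, replace the $i$th component of $G_\varepsilon(h)$ by $(b+\Gamma h)_i+\gamma_\varepsilon$, which is no smaller. The new map $G_\varepsilon$ is continuous for small $\varepsilon$, still avoids $K$, and has the same uniform limit.

We now use a lemma of Hartman and Stampacchia (Ref. 16): if $\Delta\subset\mathbb R^r$ is nonempty, compact, and convex, and $\Theta:\Delta\to\mathbb R^r$ is continuous, then some $\alpha_*\in\Delta$ satisfies $\Theta(\alpha_*)^\top(\alpha-\alpha_*)\ge0$ for all $\alpha\in\Delta$. Let $P$ be the convex hull of $h_1,\dots,h_r$, let $\Delta$ be the unit simplex, and take

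$$\Theta_i(\alpha)=\Big[G_\varepsilon\Big(\sum_q\alpha_qh_q\Big)^+\Big]^\top\Gamma h_i.$$

The lemma yields $h_\varepsilon\in P$ for which (16) holds with $\Gamma$ in place of $A(z_\varepsilon,z_\varepsilon)$. Passing to the limit and adding, as in Section 4, gives (14). $\square$
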